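\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Sharp Conditions for Ranking Arms\\ under Global Environment Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when least squares recovers the difference between two arms of a Gaussian bandit whose rewards share an unknown, piecewise constant shift with observed change points. Srisawad, Branke and Tran-Thanh stated that it suffices for the number $J$ of environments to be sublinear and for both arms to receive a linear share of the samples. We correct this condition and replace it by sharp ones, expressed through the effective conductance $G$ between the arms. For every adaptive policy that is invariant to the shifts, the estimate converges to the truth if and only if $G\to\infty$, whatever $J$ is. It obeys the error exponent and the iterated-logarithm bound of a fixed design. For arbitrary policies, $G/J\to\infty$ suffices. With three or more arms, no estimator is consistent under all policies if $G/J$ is only required to exceed a constant. We deduce that the LinLUCB policy is consistent even when the environment changes every second step.
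\end{abstract}

\section{Introduction}
In best-arm identification (BAI), an agent spends a budget of noisy evaluations on $K$ alternatives, or arms, and then names the one it believes to have the largest mean. In pricing or advertising experiments, outside events often move the rewards of all arms together. Srisawad, Branke and Tran-Thanh \cite{sbt} model this by giving arm $i$ the mean $\mu_i+s_j$ in environment $j$. The agent sees when the environment changes, but does not see the shift $s_j$. They rank the arms by ordinary least squares (OLS) and build an allocation policy, LinLUCB, on that ranking.

Two features make this estimator hard to analyse. Every environment adds a parameter, so the dimension can be proportional to the sample size. Also, the policy chooses the design after seeing the noise, so the usual variance formula does not apply. The main theorem of \cite{sbt} states that an estimated difference is consistent if the number of environments is sublinear and both arms are sampled a linear number of times. Its authors report that these assumptions look unnecessary in simulations. We ask what the exact requirement is.

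\medskip\noindent\textbf{Our contribution and organisation:}
Section~\ref{sec:problem} gives the model, reviews related work, and shows that the theorem of \cite{sbt} needs a correction even without adaptivity. Section~\ref{sec:ols} contains the main results. Theorem~\ref{thm:main} gives a necessary and sufficient condition for consistency under shift-invariant policies and a sufficient condition under all policies. It also proves the limits conjectured in \cite{sbt} for every shift-invariant policy that learns all the differences. Theorem~\ref{thm:tail} gives finite-sample bounds, and Theorem~\ref{thm:lower} shows that the conditions are sharp. Section~\ref{sec:lucb} proves that LinLUCB is consistent, and Section~\ref{sec:end} discusses what remains open. All proofs are in the Supplementary Materials.

\medskip\noindent\textbf{Notation:}
We write $[K]=\{1,\dots,K\}$. Vectors and matrices are bold, and a prime denotes transposition. The $i$th unit vector is $\bm e_i$, and $\bm 1_C$ is the indicator vector of $C\subseteq[K]$. We use $\VV$ for variance and $\Phi$ for the standard normal distribution function. An estimator is \emph{consistent} if it converges to its target in probability. ``Almost surely'' is shortened to a.s.

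\section{Problem Formulation \& Related Work}\label{sec:problem}

\subsection{BAI with Global Environment Shifts}
There are $K\ge2$ arms. A \emph{schedule} cuts the steps $1,2,\dots$ into consecutive environments of length at least two. If there are finitely many, the last one is infinite. Let $J_t$ be the index of the environment containing step $t$. At that step the agent learns $J_t$, pulls an arm $i_t$, and receives
\[
r_t=\mu_{i_t}+s_{J_t}+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d.}\ \mathcal N(0,\sigma^2).
\]
The schedule and the shifts are fixed but arbitrary, and the shifts need not be bounded. Random ones that are independent of the noise and of the agent are handled by conditioning on them. We normalise $s_1=0$.

A \emph{policy} chooses $i_t$ as a measurable function of the earlier arms and rewards, of $J_1,\dots,J_t$, and of a random seed $\omega$ independent of the noise. We call it \emph{shift-invariant} if its choice never changes when one constant is added to all past rewards of any one environment. This covers policies that ignore the rewards, and policies that use them only through OLS differences and residuals. Policies driven by raw sample means are in general not shift-invariant.

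At time $t$, let $n_{ij}$ count the pulls of arm $i$ in environment $j$, and put $N_i=\sum_jn_{ij}$ and $m_j=\sum_in_{ij}$. The \emph{comparison graph} joins two arms if they have been pulled in a common environment. The OLS estimator is unique exactly when this graph is connected. We call a policy \emph{valid} if the graph is connected by some fixed time $t_0$, and we only consider estimates at times $t\ge t_0$. The probability of incorrect selection (PICS) is the probability that the recommended arm is not the best arm $i^*$.

\subsection{Related Work}
\noindent\textbf{BAI under common shifts}:
The closest work is \cite{sbt}, from which we take the model, the estimator, the comparison graph and LinLUCB. We know of no later improvement of its theorem. Zierahn et al.\ \cite{zierahn} and Kim \cite{kim} study fixed-confidence BAI when the shift may change unobserved at every step. They need bounded shifts and randomised sampling, and they use other estimators. Their results and ours do not imply one another. Zhang, Janson and Murphy \cite{zjm} allow a changing baseline in batched bandits and prove asymptotic normality as the batches grow.

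\medskip\noindent\textbf{Fixed designs}:
Without adaptivity the model is a block design. Tjur \cite{tjur} showed that the variance of an estimated difference is an effective resistance. Lai, Robbins and Wei \cite{lrw} showed that a vanishing variance gives almost sure convergence. So for fixed designs the criterion $G\to\infty$ is classical. Resistance also governs ranking from pairwise comparisons on a fixed graph \cite{hos}. Our contribution concerns designs that depend on the rewards.

\medskip\noindent\textbf{Adaptive regression}:
In fixed dimension, Lai and Wei \cite{lw} prove strong consistency when the extreme eigenvalues of the Gram matrix satisfy $\lambda_{\min}\to\infty$ and $\ln\lambda_{\max}=o(\lambda_{\min})$. Self-normalised confidence bounds \cite{aps} carry a similar logarithm, which cannot be removed in general \cite{lw,lattimore}. Our bounds have no such term, and Section~\ref{sec:lucb} shows that this matters for LinLUCB. Pronzato \cite{pronzato} weakens the Lai--Wei condition when the regressors take finitely many values. Here the dimension grows, and the regressors left after eliminating the shifts can take infinitely many values.

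\medskip\noindent\textbf{Feedback \& invariance}:
Feedback from outcomes to later regressors biases fixed-effects estimators, as shown by Nickell \cite{nickell}. Theorem~\ref{thm:lower}(2) uses this mechanism. In binary choice panels feedback can also destroy identification \cite{bdg}, and Theorem~\ref{thm:lower}(3) is a result of that kind for our linear model. Chen and Andrews \cite{ca} study batched experiments that are invariant to adding one constant to all outcomes, and exploit the independence of Gaussian levels and differences. We use the same idea within each environment.

\subsection{Limits of the Existing Guarantee}\label{sec:limits}
Theorem~1 of \cite{sbt} assumes that $J_t$ and every $N_i$ diverge, and that the variances and covariances of the estimated shifts lie between two positive constants. It concludes that $\hat\mu_i$ is inconsistent, and that $\hat\mu_1-\hat\mu_2$ is consistent if $J_t=o(t)$ and $N_1,N_2=\Theta(t)$. The second conclusion fails as stated.

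\begin{proposition}\label{prop:example}
Let $K=4$. Pull arms $1,3$ in the first environment and arms $1,2$ in the second. Give environment $j\ge3$ length $2j$, and alternate arms $1,3$ if $j$ is odd and arms $2,4$ if $j$ is even. All the above assumptions hold, but the error of $\hat\mu_1-\hat\mu_2$ equals $\epsilon_3-\epsilon_4$ at all times.
\end{proposition}

The proof in \cite{sbt} uses $\sum_j|n_{1j}/N_1-n_{2j}/N_2|\to0$, whereas this sum tends to $2$ in the example. Sample counts do not record whether two arms were ever compared. That proof also treats the noise as unaffected by conditioning on the counts, which is not justified for adaptive policies.

\section{Linear Regression for the Selection Policy}\label{sec:ols}

\subsection{OLS Estimator and Effective Conductance}
The OLS estimator $(\hat{\bm\mu},\hat{\bm s})$ minimises $\sum_{u\le t}(r_u-\hat\mu_{i_u}-\hat s_{J_u})^2$ subject to $\hat s_1=0$. Give the edges of the comparison graph the weights $c_{ik}=\sum_jn_{ij}n_{kj}/m_j$, and let $\bm L_t$ be its Laplacian. For $\bm v\in\mathbb R^K$ put $\bar v_j=\sum_in_{ij}v_i/m_j$. The \emph{energy} of $\bm v$ is
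\begin{equation}\label{eq:energy}
\cE_t(\bm v):=\bm v'\bm L_t\bm v=\sum_{i<k}c_{ik}(v_i-v_k)^2=\sum_{u\le t}(v_{i_u}-\bar v_{J_u})^2 .
\end{equation}
For arms $a\ne b$, define the \emph{effective conductance} and the error by
\[
G_t(a,b):=\min\{\cE_t(\bm v):v_a=1,\ v_b=0\},\qquad
D_t(a,b):=(\hat\mu_a-\hat\mu_b)-(\mu_a-\mu_b).
\]
We omit $(a,b)$ when the pair is clear. The conductance is nondecreasing in $t$ and can be computed from the counts. For a fixed design, $D_t\sim\mathcal N(0,\sigma^2/G_t)$. For an adaptive policy, $G_t$ is random and $D_t$ may be biased and non-Gaussian. Let $\bar\epsilon_j$ be the average noise in environment $j$ up to time $t$.

\subsubsection*{Consistency of the estimator}

\begin{theorem}\label{thm:main}
Fix any schedule, any shifts, any valid policy, and arms $a\ne b$.
\begin{itemize}
\item[1)] If the policy is shift-invariant, then a.s.\ $D_t$ converges, and
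\[
\lim_{t\to\infty}D_t=0\quad\Longleftrightarrow\quad G_t\to\infty .
\]
Moreover, a.s.\ on the event $\{G_t\to\infty\}$,
\begin{equation}\label{eq:lil}
\limsup_{t\to\infty}\,|D_t|\sqrt{\frac{G_t}{2\sigma^2\ln\ln G_t}}\le1 .
\end{equation}
\item[2)] For an arbitrary policy, a.s.\ on $\{G_t\to\infty\}$,
\begin{equation}\label{eq:rate}
D_t=O\left(\sigma\sqrt{\frac{J_t+\ln\ln G_t}{G_t}}\right).
\end{equation}
In particular, $D_t\to0$ a.s.\ on $\{G_t/J_t\to\infty\}$.
\item[3)] Let the first environment have finite length $m_1$. Then the vector $\hat{\bm\mu}$ is inconsistent, and under a shift-invariant policy so is each $\hat\mu_i$. If the policy is shift-invariant and all conductances diverge a.s., then $\hat\mu_i\to\mu_i+\bar\epsilon_1$ a.s., and for distinct environments $j,k\ge2$,
\[
\VV[\hat\mu_i]\to\sigma^2/m_1,\qquad \Cov(\hat s_j,\hat s_k)\to\sigma^2/m_1 .
\]
\end{itemize}
\end{theorem}

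Part~1 places no condition on the number of environments, the shares of the arms, or the estimated shifts. The conductance may diverge arbitrarily slowly, and other arms may be abandoned. The constant in \eqref{eq:lil} is the best possible: by the classical law of the iterated logarithm, it is attained by pulling two arms once each in environments of length two.

Part~2 shows that the statement of \cite{sbt} becomes true for every policy once $N_1,N_2=\Theta(t)$ is replaced by $G_t=\Theta(t)$, and that only the ratio $G_t/J_t$ matters. The two limits in Part~3 were conjectured, for $\sigma=1$, in the supplement of \cite{sbt}.

\subsubsection*{Finite-sample error of the estimator}

\begin{theorem}\label{thm:tail}
Fix a valid policy, arms $a\ne b$, reals $g,x>0$, and an integer $M>K$. Put $z=gx^2/(2\sigma^2)$.
\begin{itemize}
\item[1)] If the policy is shift-invariant, then
\[
\PP(\exists t:\ G_t\ge g,\ D_t\ge x)\le(M+1)^{K-2}\,e^{-(1-K/M)z}.
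\]
\item[2)] For an arbitrary policy and every integer $h\ge1$,
\[
\PP(\exists t:\ J_t\le h,\ G_t\ge g,\ D_t\ge x)\le(M+1)^{K-2+2h}\,e^{-(1-K/M)z}.
\]
\end{itemize}
Part~2, and with it Theorem~\ref{thm:main}(2), also holds for noise that is only conditionally $\sigma^2$-sub-Gaussian given the seed and the past.
\end{theorem}

A fixed design with conductance $g$ has tail $e^{-(1+o(1))z}$ as $z\to\infty$. With $M=\lceil K(1+z)\rceil$, the first bound is at most $(Kz+K+2)^{K-2}e^{1-z}$. So adaptive sampling and optional stopping together cost only a polynomial factor. Arbitrary policies keep the same exponent when $h=o(z)$. For example, if a shift-invariant policy ensures $G_T(i^*,i)\ge g_i$ at budget $T$, then recommending $\arg\max_i\hat\mu_i$ gives
\[
\mathrm{PICS}\le\sum_{i\ne i^*}(Kz_i+K+2)^{K-2}e^{1-z_i},\qquad z_i=\frac{g_i(\mu_{i^*}-\mu_i)^2}{2\sigma^2}.
\]

The proofs, in Supplementary Materials~\ref{app:upper}, write $D_t$ through the vector that attains $G_t$. This vector depends on the noise. The key step is that it can be rounded, without bias, to a fixed finite grid while its expected energy grows by a factor of at most $1+(K-1)/M$. This holds however unequal the edge weights are, so a union bound over the grid replaces the usual log-determinant.

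\subsection{Requirements for Consistency}
We now show that the conditions of Theorem~\ref{thm:main} cannot be relaxed.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{itemize}
\item[1)] Fix a schedule and a valid shift-invariant policy. Suppose $G_t(a,b)$ stays bounded with positive probability for some $\bm\mu$. Then no estimator of $\mu_a-\mu_b$, even one designed for this policy, is consistent for all $(\bm\mu,\bm s)$.
\item[2)] Let $K=2$, and fix any schedule with $J_t\ne o(t)$. There is a valid policy for which, at $\bm\mu=\bm0$ and $\bm s=\bm0$, we have $G_t=\Theta(t)$ a.s.\ and yet $\hat\mu_1-\hat\mu_2$ is inconsistent.
\item[3)] Let $K\ge3$, $n\ge1$ and $\tau=\sigma/\sqrt n$. Let the first environment have length $K$ and all others length $2n$. Let $\hat\Delta_t$ be any function of the arms and rewards observed by time $t$. There are a valid policy and parameters with $|\mu_i|,|s_j|\le\tau$ such that
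\[
\frac{G_t(1,2)}{J_t}\to\frac{\Phi(-1)}{4}\,n\ \ \text{a.s.},\qquad
\limsup_{t\to\infty}\PP\big(|\hat\Delta_t-(\mu_1-\mu_2)|\ge2\tau\big)\ge\Phi\big(-\sqrt{2/n}\big).
\]
The same lower bound holds for the PICS of any selection rule.
\end{itemize}
\end{theorem}

By Part~1, under a shift-invariant policy OLS is consistent for all parameters whenever any estimator is. By Part~2, the assumption $J_t=o(t)$ cannot be dropped for general policies, on any schedule. In Part~3 the limit of $G_t/J_t$ is as large as we wish, and $2\tau$ exceeds one third of the limit of $\sigma\sqrt{J_t/G_t}$. Hence the term $J_t/G_t$ in \eqref{eq:rate} is unavoidable for any estimator that, like OLS, is not told which policy produced the data. The proofs are in Supplementary Materials~\ref{app:lower}.

\section{LinLUCB Allocation Policy}\label{sec:lucb}
LinLUCB \cite{sbt} begins with a phase of fixed length that ignores the rewards and connects the comparison graph. It then plays rounds of two pulls. The \emph{leader} of a round maximises $\hat\mu_i$. The \emph{challenger} maximises, among the other arms, the index
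\[
\hat\mu_i+\sqrt{16\,\Sigma_{ii}\ln(t)/N_i}.
\]
Ties are broken by a fixed order or by the seed. Here $\bm\Sigma=\sigma^2\bm Q_t^{-1}$ is the fixed-design covariance matrix of $\hat{\bm\mu}$, where $\bm v'\bm Q_t\bm v=\cE_t(\bm v)+m_1\bar v_1^2$.\footnote{This is the block for $\hat{\bm\mu}$ of the covariance $\sigma^2(\bm X'\bm X)^{-1}$ given in \cite{sbt}. The closed form printed there for that block simplifies to $\sigma^2\bm Q_t^{-1}\mathrm{diag}(N_i)\bm Q_t^{-1}$, which is different. We use the true covariance.} The leader is pulled first, with one exception. The order is reversed if the pull just before the round opened an environment and was a pull of the current leader.

\begin{theorem}\label{thm:lucb}
For every schedule and all $(\bm\mu,\bm s)$, LinLUCB makes all conductances diverge a.s., and every estimated difference converges a.s.\ to its true value. If the best arm is unique, the PICS tends to zero. Every arm whose mean is below the second largest has $N_i=O(\ln t)$ a.s.
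\end{theorem}

The last statement explains why earlier results do not reach LinLUCB. Such an arm does not receive the linear share assumed in \cite{sbt}. Its conductance to any other arm is at most $N_i=O(\ln t)$, so error bounds of order $\sqrt{\ln(t)/G_t}$ do not tend to zero either. The proof is in Supplementary Materials~\ref{app:lucb}.

\section{Conclusion and Discussion}\label{sec:end}
Under global shifts, the information about a pair of arms is their effective conductance. A shift-invariant policy only has to make it diverge. A guarantee that covers all policies needs it to outgrow the number of environments. OLS meets both thresholds.

Some questions remain open. The results for shift-invariant policies rely on Gaussian noise with a common variance. Theorem~\ref{thm:lower}(3) does not cover two arms, nor estimators tailored to one known policy. We have not optimised the prefactors in Theorem~\ref{thm:tail}, and we give no rate for the PICS of LinLUCB.

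\appendix
\section*{Supplementary Materials}

\section{Analysis of Consistency of the OLS Estimator}\label{app:upper}
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. Define the score
\[
S_t(\bm v):=\sum_{u\le t}(v_{i_u}-\bar v_{J_u})\epsilon_u=\sum_{u\le t}v_{i_u}(\epsilon_u-\bar\epsilon_{J_u}),
\]
and put $\bm\delta=\hat{\bm\mu}-\bm\mu$. The constraint $\hat s_1=0$ is only a normalisation, so the estimator satisfies all the unconstrained normal equations. These read
\begin{equation}\label{eq:normal}
\hat s_j-s_j=\bar\epsilon_j-\bar\delta_j\quad(1\le j\le J_t),\qquad
\bm v'\bm L_t\bm\delta=S_t(\bm v)\quad(\bm v\in\mathbb R^K).
\end{equation}
Environment $j$ contributes $\min_w\sum_{u\le t:J_u=j}(v_{i_u}-w)^2$ to \eqref{eq:energy}, so $\cE_t(\bm v)$ and $G_t$ are nondecreasing. Also $(x-w)^2+(y-w)^2\ge(x-y)^2/2$. Hence, for any family $\mathcal P$ of disjoint pairs of steps up to $t$, each pair lying within one environment,
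\begin{equation}\label{eq:pairs}
\cE_t(\bm v)\ge\frac12\sum_{\{u,u^*\}\in\mathcal P}(v_{i_u}-v_{i_{u^*}})^2 .
\end{equation}

\begin{lemma}\label{lem:potential}
For $t\ge t_0$ we have $G_t\ge1/(2K)$. The minimum defining $G_t$ is attained at some $\bm\psi\in[0,1]^K$, and
\[
\bm L_t\bm\psi=G_t(\bm e_a-\bm e_b),\qquad G_tD_t=S_t(\bm\psi).
\]
\end{lemma}
\begin{proof}
A shortest path from $a$ to $b$ in the comparison graph has fewer than $K$ edges. They come from distinct environments, since otherwise the path could be shortened. So \eqref{eq:pairs} and Cauchy--Schwarz give $G_t\ge1/(2K)$.

Clipping the coordinates to $[0,1]$ does not increase the energy, so a minimiser exists in $[0,1]^K$. Optimality gives $(\bm L_t\bm\psi)_i=0$ for $i\ne a,b$. The coordinates of $\bm L_t\bm\psi$ sum to zero and $\bm\psi'\bm L_t\bm\psi=G_t$, which gives the first identity. The second follows from \eqref{eq:normal} with $\bm v=\bm\psi$.
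\end{proof}

Let $\Gamma$ be the set of $\bm v\in\{0,1/M,\dots,1\}^K$ with $v_a=1$ and $v_b=0$. It has $(M+1)^{K-2}$ elements. We write $\EE^*$ and $\VV^*$ for moments over auxiliary randomness, with all the data held fixed. The next lemma rounds all coordinates with one random offset, a standard device for cut problems \cite{btv}.

\begin{lemma}\label{lem:round}
There is a random $\bm V\in\Gamma$ with $\EE^*\bm V=\bm\psi$ and $\EE^*\cE_t(\bm V)\le\big(1+\frac{K-1}{M}\big)G_t$.
\end{lemma}
\begin{proof}
Let $U$ be uniform on $[0,1)$ and $V_i=\lfloor M\psi_i+U\rfloor/M$. Then $\bm V\in\Gamma$ and $\EE^*\bm V=\bm\psi$. If $\psi_i\ge\psi_k$, the integer $M(V_i-V_k)$ has mean $y=M(\psi_i-\psi_k)$ and takes only the values $\lfloor y\rfloor$ and $\lceil y\rceil$. Its variance is therefore at most $y$. Hence
\[
\EE^*\cE_t(\bm V)\le G_t+\frac1M\sum_{i<k}c_{ik}|\psi_i-\psi_k| .
\]
Relabel the arms so that $\psi_i$ is nonincreasing, with $a$ first and $b$ last. For $1\le\ell<K$, summing the first $\ell$ coordinates of $\bm L_t\bm\psi$ gives
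\[
\sum_{i\le\ell<k}c_{ik}(\psi_i-\psi_k)=G_t .
\]
All terms are nonnegative, and every pair $i<k$ appears for some $\ell$. So $\sum_{i<k}c_{ik}|\psi_i-\psi_k|\le(K-1)G_t$.
\end{proof}

We next apply the Helmert transformation, that is, the recursive residuals of \cite{bde}, within each environment. If $t$ is the $k$th step of its environment and $k\ge2$, set
\[
\eta_t=\sqrt{\tfrac{k-1}{k}}\Big(\epsilon_t-\tfrac1{k-1}\sum_{u=t-k+1}^{t-1}\epsilon_u\Big),\qquad
\alpha_t(\bm v)=\sqrt{\tfrac{k-1}{k}}\Big(v_{i_t}-\tfrac1{k-1}\sum_{u=t-k+1}^{t-1}v_{i_u}\Big).
\]
If $k=1$, set both to zero. Let $\mathcal H_t$ be the $\sigma$-field generated by $\omega,\eta_1,\dots,\eta_t$.

\begin{lemma}\label{lem:mart}
Let the policy be shift-invariant. For fixed $\bm v$ and $\theta\in\mathbb R$, the process
\[
Z_t(\bm v)=\exp\big(\theta S_t(\bm v)-\tfrac12\theta^2\sigma^2\cE_t(\bm v)\big)
\]
is an $(\mathcal H_t)$-martingale with $Z_0=1$. The errors $D_t(i,k)$ are $\mathcal H_t$-measurable, and $\bar\epsilon_1$ is independent of $\mathcal H_t$. The sequence of arms does not depend on $\bm s$.
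\end{lemma}
\begin{proof}
The $\eta_t$ with $k\ge2$ are orthonormal linear combinations of the noise, so they are i.i.d.\ $\mathcal N(0,\sigma^2)$. Those up to time $t$ are orthogonal to $\bar\epsilon_1$, and so independent of it.

We show by induction that $i_t$ is $\mathcal H_{t-1}$-measurable and free of $\bm s$. Subtract from every past reward the first reward of its environment. By invariance this does not change $i_t$. If the environment of step $u<t$ starts at step $f$, the new reward is $\mu_{i_u}-\mu_{i_f}+\epsilon_u-\epsilon_f$. Since $\epsilon_u-\epsilon_f$ is a linear combination of $\eta_{f+1},\dots,\eta_u$, the induction closes.

The update formulas for a sample covariance and a sample variance give
\[
S_t(\bm v)-S_{t-1}(\bm v)=\alpha_t(\bm v)\eta_t,\qquad \cE_t(\bm v)-\cE_{t-1}(\bm v)=\alpha_t(\bm v)^2 .
\]
As $\alpha_t(\bm v)$ is $\mathcal H_{t-1}$-measurable, $Z_t(\bm v)$ is a martingale. The measurability of the errors follows from Lemma~\ref{lem:potential}.
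\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tail}}
\begin{proof}
Put $\rho=(1-K/M)^{-1}$ and $\theta=x/(\rho\sigma^2)$. Note that $(1+\frac1M)(1+\frac{K-1}M)\le\rho$. If $G_t\ge g$ and $D_t\ge x$, Lemma~\ref{lem:potential} gives
\begin{equation}\label{eq:cross}
\theta S_t(\bm\psi)-\tfrac12\theta^2\sigma^2\rho G_t\ \ge\ \frac{G_tx^2}{2\rho\sigma^2}\ \ge\ \frac z\rho .
\end{equation}

1) By Lemma~\ref{lem:round} and the linearity of $S_t$, the left side of \eqref{eq:cross} is at most $\EE^*\ln Z_t(\bm V)$. So $Z_t(\bm v)\ge e^{z/\rho}$ for some $\bm v\in\Gamma$. Lemma~\ref{lem:mart}, Ville's inequality and a union bound over $\Gamma$ give the claim.

2) Lemma~\ref{lem:mart} is no longer available, so we also round the environment averages. For $\bm v\in\Gamma$, $\bm w\in\{0,1/M^2,\dots,1\}^h$ and times with $J_t\le h$, let
\[
Z_t(\bm v,\bm w)=\exp\sum_{u\le t}\Big(\theta(v_{i_u}-w_{J_u})\epsilon_u-\tfrac12\theta^2\sigma^2(v_{i_u}-w_{J_u})^2\Big).
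\]
The coefficient of $\epsilon_u$ is determined before step $u$. So this is a supermartingale under any policy and any conditionally $\sigma^2$-sub-Gaussian noise. There are $(M+1)^{K-2}(M^2+1)^h\le(M+1)^{K-2+2h}$ such processes.

Fix a time at which the event occurs, and draw $\bm V$ from Lemma~\ref{lem:round}. Given $\bm V$, and for $j\le J_t$, put $y=M^2\bar V_j$. Let $M^2W_j$ take the values $\lfloor y\rfloor$ and $\lceil y\rceil$ with mean $y$. Put $W_j=0$ for $J_t<j\le h$.

Every integer variable $Y$ with mean $y$ satisfies $\EE^*[(Y-\lfloor y\rfloor)(Y-\lfloor y\rfloor-1)]\ge0$, and equality holds for $M^2W_j$. So $M^2W_j$ has the least variance among such variables. One such $Y$ is the sum of $M$ independent copies of $MV_I$, where $I=i$ with probability $n_{ij}/m_j$. Comparing the two variances gives
\[
m_j\VV^*[W_j\mid\bm V]\le\frac1M\sum_in_{ij}(V_i-\bar V_j)^2 .
\]
It follows that
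\[
\EE^*\sum_{u\le t}(V_{i_u}-W_{J_u})\epsilon_u=S_t(\bm\psi),\qquad
\EE^*\sum_{u\le t}(V_{i_u}-W_{J_u})^2\le\Big(1+\frac1M\Big)\EE^*\cE_t(\bm V)\le\rho G_t .
\]
By \eqref{eq:cross}, $\EE^*\ln Z_t(\bm V,\bm W)\ge z/\rho$. So one of the processes reaches $e^{z/\rho}$, and we conclude as before.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Step 1: the rates.} Exchanging $a$ and $b$ shows that Theorem~\ref{thm:tail} also bounds $-D_t$.

For a shift-invariant policy, fix $q>1$ and $M>K$, and let $\rho$ be as above. For $n\ge2$, apply Theorem~\ref{thm:tail}(1) with $g=q^n$ and $z=q\rho\ln n$. The bounds are $O(n^{-q})$, which is summable. By Borel--Cantelli, a.s.\ for all large $n$,
\[
q^n\le G_t<q^{n+1}\quad\Longrightarrow\quad G_tD_t^2\le2\sigma^2q^2\rho\ln n .
\]
Here $\ln n=\ln\ln G_t+O(1)$. Letting $q\downarrow1$ and $M\to\infty$ along sequences proves \eqref{eq:lil}. In particular, $D_t\to0$ a.s.\ on $\{G_t\to\infty\}$.

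For an arbitrary policy, apply Theorem~\ref{thm:tail}(2) with $M=2K$, $g=2^n$ and $z=6h\ln(2K+1)+4\ln n$. The bounds equal $(2K+1)^{K-2-h}n^{-2}$, which is summable over $n,h\ge1$. Hence a.s., whenever $G_t$ is large enough,
\[
G_tD_t^2\le4\sigma^2\big(6J_t\ln(2K+1)+4\ln\log_2G_t\big).
\]
This proves Part~2.

\emph{Step 2: bounded conductance.} Let the policy be shift-invariant and fix $\gamma\in\mathbb R$. We prove that
\begin{equation}\label{eq:limit}
\text{a.s.\ on }\{\textstyle\sup_tG_t<\infty\},\ D_t\text{ converges to a finite limit other than }\gamma .
\end{equation}
The case $\gamma=0$ completes Part~1.

On a given sample path, write $i\sim k$ if $i=k$ or $G_t(i,k)\to\infty$. The quantity $G_t(i,k)^{-1/2}$ is the maximum of $|v_i-v_k|$ subject to $\cE_t(\bm v)\le1$, so it satisfies the triangle inequality. Thus $\sim$ is an equivalence relation. Since $c_{ik}\le G_t(i,k)$, the weights between different classes stay bounded. Therefore
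\begin{equation}\label{eq:class}
\bm L_t\bm v\text{ and }\cE_t(\bm v)\text{ stay bounded if $\bm v$ is constant on each class.}
\end{equation}
Let $\mathcal V$ be the space of such vectors with $v_b=0$, and suppose that $a\not\sim b$.

Call a pair of steps \emph{mixed} if they lie in one environment and pull arms of different classes. By \eqref{eq:pairs} and \eqref{eq:class}, applied to the class indicators, families of disjoint mixed pairs have bounded size. Take a largest family and let $T$ be its last step. No mixed pair lies entirely after $T$. If the environment of $T$ is finite, move $T$ to its end.

For $\bm v\in\mathcal V$ put $\ell_u(\bm v)=v_{i_u}-\lim_{t\to\infty}\bar v_{J_u}$. In an infinite environment, this limit is the value of $\bm v$ on the single class pulled after $T$. So the $\ell_u$ are linear forms with rational coefficients, and they vanish for $u>T$. We claim that
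\begin{equation}\label{eq:forms}
\cE_t(\bm v)\to\sum_{u\le T}\ell_u(\bm v)^2,\qquad S_t(\bm v)\to\sum_{u\le T}\ell_u(\bm v)\epsilon_u .
\end{equation}
If $T$ ends an environment, both hold with equality for $t\ge T$. Otherwise $T$ lies in a last, infinite environment $j$. Let $\lambda$ be the sum of $\ell_u(\bm v)$ over that environment. For $t\ge T$ the left sides equal the right sides minus $\lambda^2/m_j$ and $\lambda\bar\epsilon_j$ respectively. Both corrections tend to zero a.s., which proves \eqref{eq:forms}.

The form $\langle\bm v,\bm w\rangle=\sum_{u\le T}\ell_u(\bm v)\ell_u(\bm w)$ dominates $\cE_{t_0}$, so it is positive definite on $\mathcal V$. By Step~1 the errors within each class tend to zero. Hence $\bm\delta-\delta_b\bm1_{[K]}=\bm y_t+o(1)$ for some $\bm y_t\in\mathcal V$. By \eqref{eq:normal} and \eqref{eq:class},
\[
\bm v'\bm L_t\bm y_t=S_t(\bm v)+o(1)\qquad(\bm v\in\mathcal V).
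\]
By \eqref{eq:forms}, this linear system converges to a nonsingular one. So $\bm y_t\to\bm y$, where $\langle\bm v,\bm y\rangle=\sum_{u\le T}\ell_u(\bm v)\epsilon_u$ for all $\bm v\in\mathcal V$.

Let $\bm\phi\in\mathcal V$ satisfy $\langle\bm\phi,\bm v\rangle=v_a$ for all $\bm v\in\mathcal V$. It is rational, and it is nonzero because $a\not\sim b$. Then
\[
\lim_{t\to\infty}D_t=y_a=\sum_{u\le T}\ell_u(\bm\phi)\epsilon_u .
\]
The coefficients are random, but they are rational and not all zero. There are countably many nonzero finite rational combinations of the $\epsilon_u$, and each equals $\gamma$ with probability zero. This proves \eqref{eq:limit}.

\emph{Step 3: the means and shifts.} Let $t\ge m_1$. Taking $j=1$ in \eqref{eq:normal} gives $\bar\delta_1=\bar\epsilon_1$. Thus $\max_i|\delta_i|\ge|\bar\epsilon_1|$, and $\hat{\bm\mu}$ is inconsistent. Moreover,
\[
\hat\mu_i-\mu_i=\bar\epsilon_1+(\delta_i-\bar\delta_1),\qquad
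\hat s_j-s_j=\bar\epsilon_j-\bar\epsilon_1+(\bar\delta_1-\bar\delta_j).
\]
Both bracketed terms are averages of differences $\delta_i-\delta_k$.

Under a shift-invariant policy they are independent of $\bar\epsilon_1$, by Lemma~\ref{lem:mart}. Adding an independent variable to a centred Gaussian cannot raise the probability of $(-x,x)$. So $\PP(|\hat\mu_i-\mu_i|\ge x)\ge\PP(|\bar\epsilon_1|\ge x)$, and $\hat\mu_i$ is inconsistent.

If all conductances diverge, the bracketed terms tend to zero a.s. They are dominated by $\sup_t\max_{i\ne k}|D_t(i,k)|$, which is square integrable by Theorem~\ref{thm:tail}(1) with $g=1/(2K)$. So they also tend to zero in $L^2$. The stated limits follow, because the $\bar\epsilon_j$ are independent and $\VV[\bar\epsilon_1]=\sigma^2/m_1$.
\end{proof}

\section{Analysis of the Requirements}\label{app:lower}

\noindent\textbf{Proof of Proposition~\ref{prop:example}}
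\begin{proof}
The policy is valid, $J_t=\Theta(\sqrt t)$, and $N_i/t\to1/4$. Only the second environment links $\{1,3\}$ to $\{2,4\}$. So $G_t(1,2)=c_{12}=1/2$, attained at $\bm\psi=\bm1_{\{1,3\}}$. Lemma~\ref{lem:potential} gives $D_t=\epsilon_3-\epsilon_4$.

It remains to bound the covariances. As in \cite{tjur}, build a network on the arms and environments with one unit resistor for each pull. After changing the sign of the shifts, the Gram matrix of the regression is the Laplacian of this network with environment~1 grounded. So for $j,k\ge2$, the ratio $\Cov(\hat s_j,\hat s_k)/\sigma^2$ is the voltage at $k$ when a unit current flows from $j$ to the ground.

This voltage is at most the resistance from $j$ to the ground, which is at most $4$. The only neighbours of the ground are arms $1$ and $3$, so their voltages sum to $1$. Each is joined to environment~3 by three parallel resistors, which together carry a current of at most $1$. So the two voltages differ by at most $2/3$, and both are at least $1/6$. By the minimum principle, every ungrounded vertex has voltage at least $1/6$. All the variances and covariances therefore lie in $[\sigma^2/6,\,4\sigma^2]$.
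\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
1) By \eqref{eq:class}, there is a fixed set $C$ with $a\in C$ and $b\notin C$ such that $\bm v=\bm1_C$ has bounded energy with positive probability. By Lemma~\ref{lem:mart}, this probability does not depend on $\bm s$. We may allow $s_1\ne0$, since moving a constant from the shifts to the means changes neither the rewards nor the differences.

Draw the shifts independently, with $s_j\sim\mathcal N(0,2^j)$. Let $P_0$ and $P_1$ be the resulting laws of the seed and all observations when the means are $\bm\mu$ and $\bm\mu+\bm v$. The sequence $\zeta_u=s_{J_u}+\epsilon_u$ is Gaussian with a fixed covariance. So $\bm\xi=\bm F\bm\zeta$ is i.i.d.\ standard normal for a fixed lower triangular matrix $\bm F$. Put $d_u=\sum_{k\le u}F_{uk}v_{i_k}$, which is determined before $r_u$ is seen. Under $P_0$, the likelihood ratio of $P_1$ up to time $t$ is $\exp\sum_{u\le t}(d_u\xi_u-d_u^2/2)$.

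In environment $j$, the covariance of $\bm\zeta$ has eigenvalue $\sigma^2+2^jm_j$ on constant vectors and $\sigma^2$ on their orthogonal complement. Hence
\[
\sum_{u\le t}d_u^2=\frac{\cE_t(\bm v)}{\sigma^2}+\sum_{j\le J_t}\frac{\bar v_j^2}{2^j+\sigma^2/m_j}\le\frac{\cE_t(\bm v)}{\sigma^2}+1 .
\]
The martingale $\sum d_u\xi_u$ converges a.s.\ on $\{\sum d_u^2<\infty\}$. So the likelihood ratio has a positive limit with positive $P_0$-probability. That limit is the density of the absolutely continuous part of $P_1$, so $P_0$ and $P_1$ are not mutually singular.

An estimator consistent for all parameters would converge in probability to $\mu_a-\mu_b$ under $P_0$, and to $\mu_a-\mu_b+1$ under $P_1$. Along a subsequence both limits would hold a.s. The two laws would then be singular, a contradiction.

\medskip
2) In each environment, pull arm $1$ at odd positions and arm $2$ at even positions, with one exception. In an environment $j\ge2$ whose first reward is negative, give the second position to arm~$1$. Here $\bm\psi=(1,0)'$ and $G_t=\cE_t(\bm\psi)\le t/4$.

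Group the steps of each environment into consecutive pairs. By time $t$ there are at least $(t-1)/3$ complete pairs. Independently, each contains both arms with probability at least $1/2$. By \eqref{eq:pairs} and the strong law, $\liminf G_t/t\ge1/12$ a.s.

Let environment $j\ge2$ start at step $u$, and suppose $m_j\ge2$. Its contribution to $S_t(\bm\psi)$ is that of plain alternation, which has mean zero, plus $\epsilon_{u+1}-\bar\epsilon_j$ on the event $\{\epsilon_u<0\}$. So its mean is $\sigma/(\sqrt{2\pi}\,m_j)$. At least $J_t-2$ environments are of this kind, and the others contribute mean zero. The contributions are independent, with variances $O(m_j)$. By Cauchy--Schwarz, for $J_t\ge2$,
\[
\EE S_t(\bm\psi)\ge\frac{\sigma(J_t-2)^2}{\sqrt{2\pi}\,t},\qquad \VV[S_t(\bm\psi)]=O(t).
\]
Take $\nu>0$ and a subsequence on which $J_t\ge\nu t$. When $S_t(\bm\psi)\ge0$ we have $D_t\ge4S_t(\bm\psi)/t$. Since $4>\sqrt{2\pi}$, Chebyshev's inequality gives $\PP(D_t\ge\sigma\nu^2)\to1$ along the subsequence.

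\medskip
3) Let $\varphi$ be the $\mathcal N(0,\tau^2)$ density, and let $f(y)=\min\{\varphi(y-\tau),\varphi(y+\tau)\}$. Then $p:=\int f=2\Phi(-1)$. For each sign $\kappa=\pm1$ and each sequence $\bm\beta=(\beta_j)_{j\ge2}$ in $\{1,2\}$, we define parameters and a policy. The parameters are
\[
\bm\mu=(\kappa\tau,-\kappa\tau,0,\dots,0)',\qquad s_j=-\mu_{\beta_j}\quad(j\ge2).
\]
The policy has the numbers $\beta_j$ and $s_j$ built in as constants. It pulls every arm once in the first environment. In environment $j\ge2$ it first pulls arm~$3$ for $n$ steps and computes the average reward $y$, which has density $\varphi(y-s_j)$. With probability $f(y)/\varphi(y-s_j)$ it \emph{switches} to arm $\beta_j$ for the other $n$ steps. Otherwise it stays on arm~$3$.

Switches occur independently with probability $p$, and each adds $n/2$ to the weight between arms $3$ and $\beta_j$. Call $\bm\beta$ \emph{balanced} if both values have limiting frequency $1/2$. For balanced $\bm\beta$, both $c_{13}/J_t$ and $c_{23}/J_t$ tend to $pn/4$ a.s., and all other weights stay bounded. The series law gives $G_t(1,2)/J_t\to pn/8=\Phi(-1)n/4$.

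Now draw the $\beta_j$ independently and uniformly. Given $\kappa$, the data of different environments are independent. We claim that for $j\ge2$ their law does not depend on $\kappa$.
\begin{itemize}
\item On a switch to a given arm $i\in\{1,2\}$, the average $y$ has sub-density $f(y)/2$. The deviations of the first $n$ rewards from $y$ are independent of $y$ and have a fixed law. The last $n$ rewards are i.i.d.\ $\mathcal N(0,\sigma^2)$, because $\mu_i+s_j=0$.
\item Without a switch only arm~$3$ is pulled. The law of the data on this event depends on $(\kappa,\beta_j)$ only through $s_j$, which is uniform on $\{-\tau,\tau\}$ for both signs.
\end{itemize}
So only the first environment carries information about $\kappa$. Its rewards are Gaussian, with mean vectors at distance $2\sqrt2\,\tau$ under the two signs. Every test of $\kappa$ therefore has average error at least $\Phi(-\sqrt2\,\tau/\sigma)=\Phi(-\sqrt{2/n})$.

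Since $\mu_1-\mu_2=2\kappa\tau$, an estimate with error below $2\tau$ has sign $\kappa$. A correct selection also reveals $\kappa$. Hence, at every $t$, the failure probability averaged over $(\kappa,\bm\beta)$ is at least $\Phi(-\sqrt{2/n})$. By the reverse Fatou lemma, the same holds for the average of its upper limit. So that upper limit is at least $\Phi(-\sqrt{2/n})$ on a set of $(\kappa,\bm\beta)$ of positive measure. Almost every $\bm\beta$ is balanced, which completes the proof.
\end{proof}

\section{Analysis of the LinLUCB Policy}\label{app:lucb}

\noindent\textbf{Proof of Theorem~\ref{thm:lucb}}
\begin{proof}
Adding a constant to the rewards of an environment $j\ge2$ leaves $\hat{\bm\mu}$ unchanged. Doing so in the first environment adds that constant to every $\hat\mu_i$. Thus LinLUCB is shift-invariant, and its first phase makes it valid.

We use the classes from Step~2 of the proof of Theorem~\ref{thm:main}. Almost surely, all differences $\hat\mu_i-\hat\mu_k$ converge. By \eqref{eq:limit} with $\gamma=\mu_k-\mu_i$, the limit is nonzero when $i\not\sim k$. So the arms that are best in the limit lie in one class $C$, and from some round on every leader belongs to $C$.

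\emph{Every arm is pulled infinitely often.} The first environment contributes $\sum_in_{i1}v_i^2$ to $\bm v'\bm Q_t\bm v$, and the others contribute their energy. So $\bm Q_t$ is nondecreasing and is dominated by $\mathrm{diag}(N_i)$. Hence $\Sigma_{ii}$ stays bounded and $\Sigma_{ii}\ge\sigma^2/N_i$. The bonus in the index is therefore of order $\sqrt{\ln t}$ for an arm pulled finitely often, and is $o(\sqrt{\ln t})$ for any other arm. Suppose some arm is pulled finitely often. In late rounds no such arm is the leader. Since the estimated differences are bounded, one of them is then the challenger in every late round. This is a contradiction.

\emph{There is only one class.} Suppose $k\notin C$. Then $k$ is the challenger in infinitely many late rounds. In each of them, the pull of $k$ is adjacent to a pull of an arm of $C$ in the same environment:
\begin{itemize}
\item If the order is reversed, the preceding pull was of the leader and opened an environment. That environment has length at least two.
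\item If the order is not reversed and $k$ does not open an environment, the preceding pull serves.
\item If the order is not reversed and $k$ opens an environment, then the next round is not reversed, because its leader is not $k$. Its first pull lies in the same environment.
\end{itemize}
Infinitely many of these pairs are disjoint. So \eqref{eq:pairs} gives $\cE_t(\bm1_C)\to\infty$, contradicting \eqref{eq:class}.

Thus $C=[K]$ and all conductances diverge. By Theorem~\ref{thm:main}(1), all estimated differences converge a.s.\ to their true values. A unique best arm is then a.s.\ recommended at all large times, so the PICS tends to zero.

Finally, let $\mu_i$ lie $\Delta>0$ below the second largest mean. In late rounds arm $i$ is not the leader. To be the challenger, it must beat an arm among the best two that is not the leader. This requires a bonus of at least $\Delta/2$. Since $\Sigma_{ii}$ is bounded, $N_i=O(\ln t)$.
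\end{proof}

\end{document}
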